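# Removing Task Information Certifies Tamper Resistance at a Sharp Exchange Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a bound on mutual information guarantee that an open-weight model is expensive to fine-tune? Rosati et al. showed that weight–data and label–representation information cannot. We show that information between the weights and the unknown *task* can. For every task distribution and every release holding $I$ nats about the task, recovery from gradients with Gaussian sampling noise requires

$$
\text{trainable parameters}\times\text{examples processed}\;\ge\;\frac1{3400}\int_{28(I+1)}^{H}\frac{p\,dp}{\rho(p)}.
$$

Here $\rho(p)$ bounds the target variance that $p$ nats can explain, and $H$ is the information needed for recovery. The bound holds under every reparameterization, architecture change and optimizer, with feature learning. It is optimal up to constants for every polynomially growing $\rho$.

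For single-index tasks in dimension $d$ with information exponent $k$, we determine the best information-only certificate up to constants. Apart from one explicit logarithm, it is $d^k/\max\{I,\sqrt d\}^{k-2}$. The first $\sqrt d$ nats of leakage are therefore nearly worthless to an attacker, however they are encoded. With noisy labels and few epochs, the same law holds up to logarithms for exact minibatch training in finite precision.

## 1 Introduction

Fine-tuning can restore capabilities that a developer tried to withhold from an open-weight model (Qi et al., 2023). Data filtering (O'Brien et al., 2025) and unlearning (Li et al., 2024) respond by removing the underlying information. Both rest on the expectation that knowledge absent from the weights is costly to acquire.

Rosati et al. (2026b) asked whether mutual information (MI) at release can turn this expectation into a guarantee. For weight–data and label–representation MI they answered no: both can vanish in a model that recovers in one step. They also observed that an invariant certificate must hold at the fastest function-preserving reparameterization. Defenses based on curvature can be undone by such transformations (Rosati et al., 2026a). They left open how to bound an attack's progress during feature learning or under natural gradient.

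We give such a bound in terms of information alone. The relevant quantity is $I(W;\Theta)$, where $W$ is the task the attacker wants to learn and $\Theta$ is the release. It counts task knowledge obtained from any source, including safe data. The difficulty is that a release can encode its $I$ nats arbitrarily. Each nat also helps the attacker choose more informative gradients, so information compounds during the attack.

We first bound the rate of compounding for every task distribution (§3). We then show that the bound cannot be improved, and compute the exchange rate between leaked information and attack cost for single-index tasks (§4). Finally, we transfer the certificate to exact minibatches (§5) and apply it to filtering and unlearning (§6).

The closest lower bounds concern learners that start with no knowledge of the task. Abbe and Sandon (2020) and Abbe and Boix-Adserà (2022) bound noisy gradient descent through second moments of the task distribution. Dudeja and Hsu (2024) bound samples × passes × memory for tensor PCA and related problems. Jones-McCormick et al. (2025) study the benefit of particular pretrained initializations for SGD.

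Tracking information as it compounds is an established technique for specific adaptive problems (Simchowitz et al., 2018; Kacham and Woodruff, 2023). In our notation, the ridge-bandit bound of Rajaraman et al. (2023) has the form $\int dp/\rho(p)$. Our bound allows arbitrary tasks and releases, and its integrand is larger by a factor of $p$. That factor makes it tight.

## 2 Formalizing Task-Level Certificates

Let $\mathcal H=L^2(P_X)$. A task $W\sim\pi$ determines a target $f_W\in\mathcal H$. The prior $\pi$ describes the attacker's uncertainty without the release. A release $\Theta$ is any random variable jointly distributed with $W$. A predictor $h$ *recovers* the task if $\|h-f_W\|^2\le\epsilon$. Logarithms are natural, and probabilities include the draw of the task and the release.

**Definition 2.1 (Attacks and the optimal certificate).** An attack makes a bounded number of measurements

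$$
Y_i=\langle a_i,f_W\rangle+\xi_i,
$$

with fresh noise $\xi_i\sim N(0,1)$, and outputs $h\in\mathcal H$. Each $a_i\in\mathcal H$, and the output, may depend arbitrarily on $\Theta$, private randomness and earlier measurements. The attack has *cost* at most $C$ if $\sum_i\|a_i\|^2\le C$ on every run.

Let $C^\star(I)$ be the infimal cost of recovery with probability at least $2/3$, over all attacks and all releases with $I(W;\Theta)\le I$.

Thus $C^\star$ is the largest cost certificate that depends on the release only through a bound on its task information.

**Cost is parameters times examples.** Consider a model with $m$ trainable parameters and Jacobian $J:\mathbb R^m\to\mathcal H$. In the Gaussian model of unit label noise, the squared-loss gradient on a fresh batch of size $b$ is

$$
J^*(f_\theta-f_W)+N(0,J^*J/b).
$$

It can be computed from the measurements $a=\sqrt b\,e_j$, where $(e_j)$ is an orthonormal basis of the range of $J$. Hence $T$ updates cost at most $mbT$, and a cost certificate $B$ gives a recovery time of at least $B/(mb)$. Similarly, a step with the model's gradient clipped to radius $R$ and added noise $N(0,\nu^2\mathrm{Id})$ costs at most $R^2/\nu^2$.

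This accounting does not involve step sizes, preconditioners or the evolution of $J$. Preprocessing of the release is free, including a search over its whole symmetry orbit. Only access to the attack data is charged.

**Definition 2.2 (Information profile).** Fix a center $\bar f\in\mathcal H$ and put $\Psi=f_W-\bar f$. A *profile* is a nondecreasing function $\rho:[1,\infty)\to(0,\infty)$ such that

$$
\pi\big(\langle\phi,\Psi\rangle^2>\rho(p)\big)\le e^{-p}
\qquad\text{for all unit }\phi\text{ and all }p\ge1.
$$

A *recovery entropy* is a number $H$ such that $\pi(\|h-f_W\|^2\le\epsilon)\le e^{-H}$ for every fixed $h$.

A description of $p$ nats singles out about an $e^{-p}$ fraction of tasks. The profile is therefore a one-shot rate–distortion curve, and $H$ is the small-ball exponent used in Bayes risk bounds (Chen et al., 2016). Neither refers to a model or an optimizer.

## 3 Task Information vs. Attack Cost

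An attacker holding $p$ nats may know a direction that carries target variance $\rho(p)$. The first lemma shows that $p$ directions together carry no more, up to constants. This suggests that learning $p$ new coordinates costs about $p/\rho(p)$ each. The second lemma makes that accounting valid for adaptive attacks.

**Lemma 3.1 (From directions to subspaces).** Let $p\ge1$, and let $G$ be a fixed finite-rank operator with $0\preceq G\preceq\mathrm{Id}$ and $\operatorname{tr}G\le p$. Then

$$
\pi\big(\langle\Psi,G\Psi\rangle>9\rho(7p)\big)\le e^{-5p}.
$$

*Proof.* Assume $G\ne0$. Let $Z$ be standard Gaussian on the range of $G$, independent of $W$, and let $\phi=G^{1/2}Z/\|G^{1/2}Z\|$.

Fix $\Psi$ with $s^2=\langle\Psi,G\Psi\rangle>0$. Write $Z=\zeta\, G^{1/2}\Psi/s+Z'$, where $\zeta\sim N(0,1)$ and $Z'$ is the independent orthogonal component. Then

$$
\langle G^{1/2}Z,\Psi\rangle=\zeta s,
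\qquad
\|G^{1/2}Z\|\le|\zeta|+\|G^{1/2}Z'\|.
$$

Since $\mathbb E\|G^{1/2}Z'\|^2\le p$, we have $\|G^{1/2}Z'\|\le2\sqrt p$ with probability at least $3/4$. Also $\Pr(|\zeta|\ge\sqrt p)\ge e^{-p/2}/\sqrt{2\pi p}$. Both events hold with probability at least $e^{-2p}$, and then $\langle\phi,\Psi\rangle^2\ge s^2/9$. Averaging over $W$ gives

$$
e^{-2p}\,\pi\big(s^2>9\rho(7p)\big)\le\Pr\big(\langle\phi,\Psi\rangle^2>\rho(7p)\big)\le e^{-7p}.\qquad\square
$$

From now on, subtract the known term $\langle a_i,\bar f\rangle$ from each measurement. Let $M_i:\mathcal H\to\mathbb R^i$ have rows $a_1,\dots,a_i$. For $\kappa>0$, define

$$
R_i=(\mathrm{Id}+\kappa M_iM_i^*)^{-1},
\qquad
G_i=\kappa M_i^*R_iM_i=\mathrm{Id}-(\mathrm{Id}+\kappa M_i^*M_i)^{-1}.
$$

The operator $G_i$ is determined before $Y_i$ is observed, and

$$
0\preceq G_1\preceq G_2\preceq\dots\preceq\mathrm{Id},
\qquad
\operatorname{tr}G_i\le\kappa\sum_{j\le i}\|a_j\|^2.\tag{1}
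$$

**Lemma 3.2 (A task-independent reference transcript).** Fix a deterministic measurement rule, and let $r_i$ be the density of $Y_{\le i}$ given the task. There is a law for the transcript, with densities $q_i$ that do not depend on the task, with the following property. For every task and $x>0$, with probability at least $1-e^{-x}$,

$$
\log\frac{r_i}{q_i}\le\kappa\sum_{j\le i}\|a_j\|^2+\frac{\langle\Psi,G_i\Psi\rangle}{\kappa}+x
\qquad\text{for all }i.
$$

*Proof.* We use Gaussian mixtures, as in online regression (Kakade and Ng, 2004; Abbasi-Yadkori et al., 2011). Put $g=M_i\Psi$. For $c\in\{0,2\}$, define

$$
q_i^c(y)=(2\pi)^{-i/2}(\det R_i)^{1/2}\exp\!\big(-\tfrac12(y-cg)^\top R_i(y-cg)\big).
$$

For fixed rows, this is the density of $N(cg,\mathrm{Id}+\kappa M_iM_i^*)$. The rows do not depend on $y_i$, so integrating out $y_i$ gives $q^c_{i-1}$. Both families therefore define laws for the adaptive transcript. Take $q_i=q_i^0$.

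At $y=g+\xi$, the parallelogram identity and $R_i\preceq\mathrm{Id}$ give

$$
\begin{aligned}
\log\frac{r_i}{q_i^0}+\log\frac{r_i}{q_i^2}
&=-\log\det R_i-\|\xi\|^2+\xi^\top R_i\xi+g^\top R_ig\\
&\le\kappa\sum_{j\le i}\|a_j\|^2+\frac{\langle\Psi,G_i\Psi\rangle}{\kappa}.
\end{aligned}
$$

Under the true task, $q_i^2/r_i$ is a nonnegative martingale starting at one. By the maximal inequality, it ever exceeds $e^x$ with probability at most $e^{-x}$. $\square$

**Theorem 3.3 (Task-information certificate).** Suppose $I(W;\Theta)\le I$ and $1\le u\le H/7$. An attack of cost at most $\frac1{3400}\int_{7u}^Hp\,dp/\rho(p)$ recovers with probability at most

$$
\frac{I+1}{u}+4e^{-u}.
$$

In particular, if $28(I+1)\le H$, recovery has probability less than $1/3$ at cost

$$
B(I):=\frac1{3400}\int_{28(I+1)}^H\frac{p\,dp}{\rho(p)}.
$$

*Proof.* Absorb the attack's private randomness into $\Theta$. This does not change the MI.

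*Phases.* Put $p_j=4^ju$, and let $J$ be the largest index with $5p_J\le H$. Give phase $j\le J$ the budget and mixture variance

$$
\beta_j=\frac{p_j^2}{9\rho(7p_j)},
\qquad
\kappa_j=\frac{9\rho(7p_j)}{p_j}.
$$

Monotonicity gives $\int_{7p_j}^{28p_j}p\,dp/\rho(p)\le3400\beta_j$, and $28p_J>H$. The attack therefore costs at most $\sum_j\beta_j$.

Divide it into consecutive phases with these budgets. A measurement $a$ that crosses a boundary can be split into $\sqrt\alpha\,a$ and $\sqrt{1-\alpha}\,a$. This preserves its cost, and the combination $\sqrt\alpha\,Y'+\sqrt{1-\alpha}\,Y''$ reproduces it. Pad each phase to a fixed length $n$ with zero measurements.

Let $P$ be the true joint law. Define $Q$ by drawing $W$ and $\Theta$ independently from their marginals and generating phase $j$ from the reference law of Lemma 3.2 with $\kappa=\kappa_j$, given the past. Under $Q$, the task is independent of everything the attacker sees.

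Let $L$ denote $\log(dP/dQ)$ for $W$, $\Theta$ and the measurements so far. Initially $\mathbb E_PL\le I$, and the negative part of $L$ has mean at most $1/e$. Hence initially $P(L>u)\le(I+1)/u$.

*One phase.* Fix a phase, drop its subscript, and index its measurements by $1,\dots,n$. We claim that

$$
P(L_0\le p,\ L_n>4p)\le2e^{-p}.\tag{2}
$$

Let $\tau$ be the first $i$ with $\langle\Psi,G_i\Psi\rangle>\kappa p=9\rho(7p)$, or $\infty$ if there is none. Let $V$ be the event that $L_0\le p$ and Lemma 3.2 holds with $x=p$. Since $\kappa\beta=p$, on $V$ we have $L_i\le4p$ for all $i<\tau$.

The event $\{\tau=i\}$ is determined by $W$ and the history before $Y_i$. Changing measure at that time gives

$$
\begin{aligned}
P(V,\ \tau\le n)
&\le\sum_{i\le n}P(\tau=i,\ L_{i-1}\le4p)\\
&\le e^{4p}\,Q(\tau\le n)\\
&=e^{4p}\,Q\big(\langle\Psi,G_n\Psi\rangle>9\rho(7p)\big)\le e^{-p}.
\end{aligned}
$$

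The equality uses the monotonicity in (1). The last step is Lemma 3.1, which applies because $\operatorname{tr}G_n\le p$ and $G_n$ is independent of $W$ under $Q$. Adding the failure probability of Lemma 3.2 proves (2).

*The output.* By (2), the final value of $L$ exceeds $4p_J$ with probability at most $(I+1)/u+2\sum_je^{-p_j}$. Recovery has $Q$-probability at most $e^{-H}$. So recovery with $L\le4p_J$ has $P$-probability at most $e^{4p_J-H}\le e^{-u}$. Summing proves the first claim, and $u=4(I+1)$ gives the second. $\square$

For example, a uniform draw from $M$ orthonormal targets, such as parities, has profile $e^p/M$ by Markov's inequality. For $\epsilon<1/2$ we may take $H=\log M$. The certificate is then $Me^{-O(1+I)}$ whenever $29(I+1)\le\log M$.

The theorem is consistent with the one-step example of Rosati et al. (2026b). Their target is known in advance, so $H=0$. When $B(I)$ is large, every representative that the attacker can select from the orbit is slow.

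## 4 The Exchange Rate Between Information and Recovery

### 4.1 The integral cannot be improved

The next construction shows that no substantially larger certificate can be stated in terms of $I$, $\rho$ and $H$.

**Proposition 4.1 (Optimality for polynomially growing profiles).** Let $\rho_*$ be positive and nondecreasing, with $\alpha\rho_*(p)\le\rho_*(2p)\le\beta\rho_*(p)$ for all $p\ge1$, where $1<\alpha\le\beta$. For arbitrarily large $H$, there are a task distribution and a threshold with profile $C\rho_*$ and recovery entropy $H$ such that

$$
C^\star(I)\asymp\int_{1+I}^H\frac{p\,dp}{\rho_*(p)}
\qquad\text{whenever }56(1+I)\le H.
$$

The constants depend only on $\alpha$ and $\beta$.

*Proof.* Let $W=(U_0,\dots,U_J)$, with independent uniform $U_j\in\{0,1\}^{2^j}$. By the Gilbert–Varshamov bound, we can encode $U_j$ as a unit vector $c_j(U_j)$ in dimension $O(2^j)$, with distinct codewords at distance at least one. Set

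$$
f_W=\bigoplus_{j=0}^J\sqrt{\rho_*(2^j)}\;e_{U_{<j}}\otimes c_j(U_j),
\qquad
\epsilon=\rho_*(2^J)/5,
$$

where the vectors $e_{U_{<j}}$ are orthonormal. Distinct targets have squared distance greater than $4\epsilon$, so $H=(2^{J+1}-1)\log2$.

Take $\bar f=0$. The blocks with $2^j\le4p$ have total squared norm $O(\rho_*(p))$. In any unit direction, block $j$ has second moment at most $\rho_*(2^j)2^{1-2^j}$. By Minkowski's inequality and polynomial growth, the remaining blocks together have second moment $O(\rho_*(p)e^{-p})$. Markov's inequality gives the profile $C\rho_*$. Theorem 3.3 now gives the lower bound, since moving the lower limit from $28(1+I)$ to $1+I$ changes the integral by a constant factor.

For the upper bound, release the longest prefix $U_{<j}$ of entropy at most $I$, so that $2^j\asymp1+I$. Given $U_{<i}$, measure each of the $O(2^i)$ coordinates that hold $c_i(U_i)$ at cost $D2^i/\rho_*(2^i)$. Nearest-codeword decoding fails with probability at most $2^{2^i}e^{-D2^i/8}$. For a large constant $D$, these probabilities sum to less than $1/3$. The total cost is $O\big(\sum_{i=j}^J4^i/\rho_*(2^i)\big)$, which has the order of the integral. $\square$

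### 4.2 Single-index tasks tolerate $\sqrt d$ nats

The certificate is also tight for a standard model of feature learning. Let $X\sim N(0,\mathrm{Id}_d)$, let $W$ be uniform on the unit sphere, and let $f_w(x)=\sigma(\langle w,x\rangle)$. Expand $\sigma=\sum_{j\ge k}\sigma_j\mathrm{He}_j$ in orthonormal Hermite polynomials, with $\sum_j\sigma_j^2=1$ and $\sigma_k\ne0$. The index $k$ is the information exponent (Ben Arous et al., 2021).

The Hermite isometry identifies $f_w$ with $\bigoplus_j\sigma_jw^{\otimes j}$. We also use Gaussian hypercontractivity: a polynomial $F$ of degree $\ell$ satisfies $\|F\|_q\le(q-1)^{\ell/2}\|F\|_2$ for $q\ge2$ (Janson, 1997).

**Theorem 4.2 (The optimal single-index certificate).** Fix $\sigma$ with $k\ge2$, and fix $\epsilon\in(0,1)$. There is $c>0$ such that, whenever $\bar I:=1+I\le cd$,

$$
C^\star(I)\asymp
\begin{cases}
d^2\log(d/\bar I),&k=2,\\[4pt]
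\dfrac{d^k}{\max\{\bar I,\sqrt d\}^{k-2}},&k\ge3\text{ odd},\\[10pt]
\dfrac{d^k}{\max\{\bar I,\sqrt d\}^{k-2}}+d^{k/2+1}\log_+\dfrac{\sqrt d}{\bar I},&k\ge4\text{ even}.
\end{cases}
$$

The constants depend only on $\sigma$ and $\epsilon$.

*Proof.* Let $k_0=1$ for odd $k$ and $k_0=2$ for even $k$. Define

$$
\rho_*(p)=d^{-k/2}\max_{\ell\in\{k_0,k\}}(p/\sqrt d)^\ell.\tag{3}
$$

*The profile.* We show that $C\rho_*$ is a profile for $\bar f=\mathbb Ef_W$. This is immediate for $p\ge d$, since $\|\Psi\|\le2$. For $1\le p\le d$, choose an even integer $q\in[p,2p]$. By Markov's inequality, it suffices to prove $\|\langle\phi,\Psi\rangle\|_{L^q(\pi)}^2=O(\rho_*(p))$ for unit $\phi$.

First consider one degree $k\le j<2k$, with symmetric tensor $\phi_j$ of norm at most one. For odd $j$, the function $\langle\phi_j,W^{\otimes j}\rangle$ is already centered. For even $j$, center it by projecting $\phi_j$ orthogonally to $\mathrm{Sym}(\mathrm{Id}^{\otimes j/2})$. This works because that tensor represents a constant on the sphere and is proportional to $\mathbb EW^{\otimes j}$. In both cases, call the resulting homogeneous polynomial $F$.

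For standard Gaussian $Z$, the polynomial $F(Z)$ has Hermite components only in degrees $1\le\ell\le j$ with $\ell\equiv j\pmod2$. Up to a factor depending on $j$, component $\ell$ is obtained by taking $(j-\ell)/2$ partial traces. Each trace increases the tensor norm by a factor of at most $\sqrt d$.

Independence of radius and direction gives $\|F(Z)\|_q\ge d^{j/2}\|F(W)\|_q$. Hypercontractivity therefore yields

$$
\|F(W)\|_q^2\le Cd^{-j}\sum_\ell d^{(j-\ell)/2}p^\ell=Cd^{-j/2}\sum_\ell(p/\sqrt d)^\ell.
$$

Each term $d^{-j/2}(p/\sqrt d)^\ell$ is at most $\rho_*(p)$:

- If $j=k$, then $k_0\le\ell\le k$.
- If $j>k$ and $p\ge\sqrt d$, the term is at most $(p/d)^j\le(p/d)^k$.
- If $j>k$ and $p\le\sqrt d$, it is at most $d^{-(k+1)/2}p/\sqrt d\le d^{-k/2}(p/\sqrt d)^2$.

The remaining part $\psi_w=\bigoplus_{j\ge2k}\sigma_jw^{\otimes j}$ satisfies $|\langle\psi_w,\psi_{w'}\rangle|\le\langle w,w'\rangle^{2k}$. For an independent copy $W'$,

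$$
\mathbb E\langle\phi,\psi_W\rangle^q
\le\|\mathbb E\psi_W^{\otimes q}\|
\le\big(\mathbb E\langle W,W'\rangle^{2kq}\big)^{1/2}
\le(2kq/d)^{kq/2}.
$$

Centering at most doubles the $L^q$ norm, so this part has squared norm $O((p/d)^k)$. The triangle inequality completes the profile bound.

*Lower bound.* We have $\|\bar f\|^2\le\mathbb E\langle W,W'\rangle^2=1/d$. If $h$ recovers, then

$$
|\langle h/\|h\|,\Psi\rangle|\ge\sqrt{1-\epsilon}-d^{-1/2}.
$$

For a small constant $c'$ and large $d$, the square of the right side exceeds $C\rho_*(c'd)=Cc'^k$. Thus $H=c'd$ is a recovery entropy.

The integrand $p/\rho_*(p)$ equals $d^{(k+k_0)/2}p^{1-k_0}$ below $\sqrt d$ and $d^kp^{1-k}$ above it. Integrating in Theorem 3.3 gives the three lower bounds.

*Upper bound.* We use partial traces and power iteration, following Hopkins et al. (2016), Anandkumar et al. (2017) and Damian et al. (2023). Say that a unit vector $v$ has *level* $p$ if $d\langle v,W\rangle^2\ge p$.

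Suppose $u=AW+z$ with $z\sim N(0,\mathrm{Id}_d)$. Except with probability $4/A^2+e^{-d}$, we have $|\langle z,W\rangle|\le|A|/2$ and $\|z\|\le3\sqrt d$. Then

$$
u/\|u\|\ \text{ has level }\ \min\{A^2/144,\ d/16\}.\tag{4}
$$

If $I\ge100$, release the neuron with weights $u/\|u\|$ for $A^2=2I$. Its task information is at most $A^2/2=I$. Otherwise release an independent random neuron. In either case, the release has level $p_0\asymp\bar I$ with probability at least $0.9$.

Given $v$ of level $p$, let $\ell$ attain the maximum in (3). Measure the $d$ tensors

$$
\sqrt b\;e_i\otimes v^{\otimes(\ell-1)}\otimes(\mathrm{Id}/\sqrt d)^{\otimes(k-\ell)/2},
\qquad i=1,\dots,d.
$$

Symmetrizing them preserves the measurements and does not increase their cost, which is at most $db$. The result is $AW+z$, where

$$
A^2=b\sigma_k^2d^{-(k-\ell)/2}\langle v,W\rangle^{2(\ell-1)}\ge\sigma_k^2\,db\,\rho_*(p)/p.
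$$

Choose $db=Dp^2/(\sigma_k^2\rho_*(p))$ with $D\ge288$. By (4), the new level is $\min\{2p,d/16\}$. Repeat until the level is $d/16$. The failure probabilities sum to at most $8/(Dp_0)+o(1)$, which is small for a large constant $D$.

One more round, of cost $O(d^2)$, brings $v$ within any fixed distance of $W$ or $-W$. One of $f_v$ and $f_{-v}$ then has error at most $\epsilon/2$. A measurement along $f_v-f_{-v}$, of cost $O(\epsilon^{-2})$, selects a predictor with error at most $\epsilon$ with probability $0.99$.

The total cost is $O\big(d^2+\sum_tp_t^2/\rho_*(p_t)\big)$, summed over $p_t=2^tp_0\le d$. This matches the lower bound in each case. $\square$

For odd $k$, any release with at most $\sqrt d$ nats resists attack as well as an independent release, up to a constant. Past that point, each doubling of the leaked information divides the optimal certificate by about $2^{k-2}$. No encoding helps the attacker by more than a constant factor over a noisy copy of the hidden feature.

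## 5 Exact Minibatches and Finite Precision

A real attacker sees individual examples, may reuse them, and adds no Gaussian noise. We now treat this setting. The number of bits in a gradient takes the place of the number of parameters.

Write $[t]$ for $t$ truncated to $[-\frac12,\frac12]$. Given $W$, and independently of $\Theta$, draw $N$ independent examples with labels $y\in\{\pm1\}$ satisfying $\mathbb E[y\mid x]=[\lambda f_W(x)]$.

An *$(N,E,s)$-attack* visits each example at most $E$ times, in an order independent of the data. At each visit it extracts $s$ bits, by any rule that depends on $\Theta$ and all earlier bits. Its output is any function of $\Theta$ and these bits.

This includes every optimizer that uses per-example losses and gradients of $m$ parameters in 32-bit precision, with $s=32(m+1)$. It also includes every algorithm that follows such an order with $s$ bits of writable state and unlimited frozen weights.

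**Theorem 5.1 (Certificate for exact minibatches).** Suppose $\|f_w\|\le1$, and $\|g\|_q\le K\sqrt q\,\|g\|_2$ for all $q\ge2$ and all $g$ in the closed span of the targets. Put $\Lambda=\log(100NE)$. Assume $2eK\lambda\sqrt\Lambda\le1$, $I(W;\Theta)\le I$ and $28(I+1)\le H$. Every $(N,E,s)$-attack that recovers with probability at least $0.6$ satisfies

$$
K^2\lambda^2NE^2s\,\Lambda\ge c\,B(I),
$$

where $c>0$ is absolute.

*Proof.* We simulate the attack by rejection sampling, as in reductions to statistical queries (Kasiviswanathan et al., 2011; see also Steinhardt et al., 2016).

Let $P_0$ be the law of an example with a uniform label, and let $S_g=yg(x)$. Under task $w$, an example has law $P_w=(1+[\lambda S_{f_w}])P_0$. For a set $A$ with $P_0(A)>0$, define a number $u_A$ and a vector $a_A$ in the span by

$$
u_A=\mathbb E_0\big([\lambda S_{f_w}]\mid A\big),
\qquad
\langle a_A,g\rangle=\lambda\,\mathbb E_0(S_g\mid A).
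$$

The vector $a_A$ does not depend on $w$. Hölder's inequality gives $\|a_A\|\le\lambda K\sqrt q\,P_0(A)^{-1/q}$. For every partition into at most $2^{Es}$ cells,

$$
\sum_AP_0(A)\|a_A\|^2\le4\lambda^2K^2Es,
\qquad
\sum_AP_0(A)\,|u_A-\langle a_A,f_w\rangle|\le e^{-\Lambda}.\tag{5}
$$

The first bound uses $q=2Es$ and concavity. The second uses $|t-[t]|\le|2t|^\Lambda$ and the moment bound at $q=\Lambda$.

*An ideal sampler.* Fix the task, the release and the private randomness. Given the transcript, the current example has law $P_w(\cdot\mid A_0)$, where $A_0$ is the set consistent with the bits already extracted from it. The next rule partitions $A_0$ into cells.

Propose a cell $A$ with probability $P_0(A\mid A_0)$ and accept it with probability $(1+u_A)/2$. Repeat until acceptance. This samples the next message exactly, with at most four proposals in expectation.

For any $F\ge0$, the expected sum of $F(A)$ over the proposals at one visit is at most

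$$
6\sup\sum_AP_0(A)F(A),\tag{6}
$$

where the supremum is over partitions into at most $2^{Es}$ cells. Indeed, given the transcript, the expectation is at most $4\sum_{A\subseteq A_0}P_0(A\mid A_0)F(A)$. To average over transcripts, condition on all the other examples. The transcript is then determined by this example's messages, so the possible cells form such a partition. Finally, $P_w(A_0)\le\frac32P_0(A_0)$.

*The simulation.* Put $\nu=1/(2e\sqrt\Lambda)$. Measuring $a_A/\nu$ yields $t=\langle a_A,f_w\rangle+\nu\xi$. Accept with probability $(1+t)/2$, truncated to $[0,1]$. Since $\mathbb E(\nu|\xi|-\frac12)_+\le e^{-\Lambda}$, the acceptance probability differs from the ideal one by at most

$$
\tfrac12\big(|u_A-\langle a_A,f_w\rangle|+e^{-\Lambda}\big).
$$

By (5) and (6), the two samplers can be coupled to agree throughout, except with probability $6NEe^{-\Lambda}=0.06$. The proposals of the ideal sampler have expected measurement cost at most $24\lambda^2K^2NE^2s/\nu^2$.

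Abort before exceeding ten times this cost, or $40NE$ proposals. Each cap loses probability at most $0.1$. The resulting attack satisfies Definition 2.1 and recovers with probability at least $0.34$. Theorem 3.3 completes the proof. $\square$

**Corollary 5.2 (The exchange rate for exact training).** Fix $k\ge2$ and $\epsilon\in(0,1)$. Let $\bar I\le cd$, $s\le d^k$ and $E\le\log^{O(1)}d$. Consider either setting:

1. The input $x$ is standard Gaussian in $(\mathbb R^d)^{\otimes k}$, the target is $\langle x,w^{\otimes k}\rangle$, and $\lambda=1/\log d$.
2. The task is that of §4.2 with polynomial $\sigma$, and $\lambda=d^{-C}$ for a sufficiently large constant $C$. The attack has $s$ bits of writable state and passes through the data in a fixed order.

Over all releases with $I(W;\Theta)\le I$, the least value of $\lambda^2Ns$ that permits recovery with probability $2/3$ is

$$
\widetilde\Theta\!\left(\frac{d^k}{\max\{\bar I,\sqrt d\}^{k-2}}\right).
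$$

*Proof.* For the lower bound, we may assume $\lambda^2N\le d^k$, so $\Lambda=O(\log d)$. In setting 1, $K=1$ and the targets are isometric to those for $\sigma=\mathrm{He}_k$. Apply Theorem 5.1 with the value of $B(I)$ computed in Theorem 4.2.

In setting 2, treat each block of $n$ consecutive examples as one record, padding the last block if needed. The state after a block is an $s$-bit message about it. Put $S_g=n^{-1/2}\sum_iy_ig(x_i)$. For unit $g$ in the span, symmetrization, Khintchine's inequality and hypercontractivity give

$$
\Big\|\frac1n\sum_ig(x_i)^2-1\Big\|_q\le2\sqrt{q/n}\,(2q)^{\deg\sigma}.
$$

Choose $n=\operatorname{poly}(d)$, independently of $C$, so that this is at most one for $2\le q\le d^{k+1}$. A second application of Khintchine's inequality gives $\|S_g\|_q\le\sqrt{2q}$ under $P_0$ in this range.

The true block density is $\prod_i(1+y_i[\lambda f_w(x_i)])$. Both it and the density $1+[\lambda\sqrt n\,S_{f_w}]$ are within $O(n\lambda^2)$ of $1+\lambda\sqrt n\,S_{f_w}$ in $L^2(P_0)$. This follows from orthogonality of the label products, bounded fourth moments and $|t-[t]|\le t^2$.

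The second density is at least $1/2$, so the $\chi^2$ divergence per block is $O(n^2\lambda^4)$. For large $C$, the sum over all blocks is $o(1)$, and we may substitute the second density. The proof of Theorem 5.1 uses only linearity of $S_g$ in $g$, its symmetry, and its moments of orders $2Es$ and $\Lambda$. It therefore applies to $\lceil N/n\rceil$ records with signal $\lambda\sqrt n$, which gives the lower bound.

For the upper bound, run the attack of Theorem 4.2 in one epoch, estimating each $\langle\phi_i,f_W\rangle$ by averaging $y\phi_i(x)$. By rotational symmetry, the mean of each round is the earlier signal multiplied by $\lambda(1+O(\lambda))$. The normalized noise $z$ has covariance at most $\mathrm{Id}$.

Chebyshev's inequality now gives $\|z\|\le\sqrt d\log d$ in all $O(\log d)$ rounds, with probability $1-o(1)$. Polylogarithmically larger batches restore each doubling step. The final sign test has bias $O(\lambda)$. Storing $v$ and the running sums to $O(\log d)$ bits makes rounding negligible, so $s=O(d\log d)$ suffices. $\square$

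## 6 Data Filtering and Unlearning

Both interventions give explicit bounds on the statistic that the certificate needs. Let $\mathcal D_S$ denote the safe training data.

**Corollary 6.1 (Certificates for imperfect removal).** Theorems 3.3 and 5.1 apply with the following values of $I$.

1. Suppose training uses $\mathcal D_S$ and $n_H$ harmful examples missed by a filter. If their inputs are independent of $W$ given $\mathcal D_S$, and their labels lie in a finite set $\mathcal Y$, take
$$I=I(W;\mathcal D_S)+n_H\log|\mathcal Y|.$$
2. Suppose unlearned weights $\Theta_U$ are released with independent $N(0,\nu^2\mathrm{Id})$ noise. For any checkpoint $\Theta_S$ trained on $\mathcal D_S$ alone, take
$$I=I(W;\mathcal D_S)+\frac{\mathbb E\|\Theta_U-\Theta_S\|^2}{2\nu^2}.$$

*Proof.* The first bound follows from data processing and the chain rule. For the second, $I(W;\Theta)\le I(W;\Theta_S)+I(W;\Theta\mid\Theta_S)$. The last term is at most the expected KL divergence of $N(\Theta_U,\nu^2\mathrm{Id})$ from $N(\Theta_S,\nu^2\mathrm{Id})$. $\square$

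Neither bound depends on training order. For a single-index task with odd $k$ and independent safe data, a filter can miss $\sqrt d$ binary-labeled examples and lose only a constant factor in resistance.

## 7 Discussion

The certificate needs no control of the tangent kernel. An attacker may choose any tangent space, but choosing a well-aligned one requires information about the task. Lemma 3.1 quantifies that requirement, and Theorem 3.3 enforces it along the whole trajectory.

The guarantee concerns population loss and averages over a task prior, which the evaluator must justify. Task information is a property of the training procedure and cannot be read from one checkpoint. The certificate becomes vacuous when safe data already determine the task, or when a refusal hides knowledge that remains in the weights. We make no numerical claim about any deployed model.

The exact-minibatch results are narrower than the Gaussian theorem. They need moment conditions and noisy labels, and setting 2 needs a polynomially weak signal. They also pay $E^2$ for $E$ epochs, and we do not know whether this can be made linear in general. Finally, Proposition 4.1 shows optimality given the profile. A particular task distribution can be harder than its profile reveals.

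## 8 Conclusion

A bound on task information at release certifies a minimum fine-tuning cost, uniformly over parameterizations and optimizers. The certificate is an integral of the task's information profile, and it cannot be improved in general. For single-index tasks, removal down to $\sqrt d$ nats gives essentially all the resistance that complete removal would.

**AI use statement.** This manuscript, including its proofs, was written by an AI system. It reports no experiments.
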